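# Reliability Function of Finite State, Unit Memory and Binary State Symmetric Channels at High Rates, with and without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sphere packing bound for every finite state channel, with and without feedback, and show that above a critical rate it is the exact error exponent from the most favourable initial state. For an indecomposable channel without feedback, whose sphere packing exponent is finite at some rate below capacity, we deduce that Gallager's random coding exponent is the reliability function on an interval of rates ending at capacity, whatever the initial state. For an irreducible unit memory channel with feedback we obtain a single letter expression of the exponent. For the Binary State Symmetric Channel (BSSC) with known initial output we obtain an explicit expression, and show that feedback does not increase the reliability function above the critical rate. At low rates and with large decoding lists feedback does increase it, for every BSSC with memory, positive capacity and positive transition probabilities.

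## I. Introduction

Error exponents are much better understood for Discrete Memoryless Channels (DMCs) than for channels with memory. For a DMC, the random coding and sphere packing exponents agree above the critical rate [1], [2]. The sphere packing bound remains valid with feedback. This was outlined by Augustin [4] and proved in full by Nakiboğlu [5], improving the bound of Haroutunian [3]; see [6] for recent work. For Finite State Channels (FSCs), random coding exponents are given by Gallager [1, Sec. 5.9], and with feedback in [7], [8].

Converses are available for special channels with memory. These include a class of Markov channels without feedback [9], channels with additive Markov noise [10], and the exponential timing channel [11]. Variable length feedback codes are treated in [12]. We know of no matching converse for the general indecomposable channel, or for fixed length feedback codes on general FSCs.

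The feedback capacity of the Unit Memory Channel (UMC), whose state is its previous output, was found by Chen and Berger [13]. The BSSC of Kourtellaris and Charalambous [15] is a binary UMC. It is equivalent to the POST$(a,b)$ channel, whose capacity is not increased by feedback, as shown by Permuter, Asnani and Weissman [14]. Achievable exponents with feedback for the UMC and the BSSC appear in [16]. Zhang, Chen and Wang [17] extend the capacity identity to a class of nearly memoryless channels, and raise the possibility that coding turns the BSSC into a memoryless channel.

This paper is concerned with the exact error exponents of these channels. The main results are the following.

1. A multi-letter sphere packing bound holds for every FSC, with or without feedback. From the most favourable initial state it is attained above a critical rate (Theorem 1).
2. Without feedback, Gallager's exponent is exact near capacity for every indecomposable FSC whose sphere packing exponent is finite at some rate below capacity (Theorem 2).
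3. For an irreducible UMC with feedback, the exponent above the critical rate is determined by a minimized Perron eigenvalue (Theorem 3).
4. For the BSSC with known initial output, the exponents with and without feedback are explicit and equal above the critical rate (Theorems 4 and 5).
5. If the BSSC has memory, positive capacity and positive transition probabilities, the two exponents differ at low rates under decoding with large lists (Theorem 6).

The converse combines Augustin's averaging over Rényi orders [4], [5] with Haroutunian's change of measure [3], applied to blocks as in [18]. For special Markov channels, Theorem 2 overlaps with [9], [10]. The recursive inversion of the BSSC comes from [14]. We do not treat transmission cost, or ordinary decoding below the critical rate.

## II. Problem Formulation

In this section we define the exponents and the two special classes of channels. Alphabets are finite, logarithms are natural, and $D$ is relative entropy. For $\rho>0$ we always write $\gamma\triangleq 1/(1+\rho)$.

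**Definition 1** (FSC with and without feedback). An FSC is a kernel $P(b_i,s_i|a_i,s_{i-1})$ with inputs in $\mathcal A$, outputs in $\mathcal B$ and states in $\mathcal S$. A *strategy* $u$ of length $n$ is a sequence of maps $a_i=u_i(b^{i-1})$, $i=1,\dots,n$. Without feedback the maps are constant. From initial state $s$, the law of the outputs and the final state is $\widetilde W_s(b^n,s'|u)$, and its marginal on the outputs is $W_s(b^n|u)$.

The FSC is *indecomposable* if, without feedback, the total variation distance between the laws of $S_n$ from any two initial states tends to zero uniformly in the inputs.

After any output prefix, the remainder of a strategy is a strategy of the same kind. We use superscripts $fb$ and $nfb$, and omit them in statements valid for both cases.

**Definition 2** (Reliability function). A code of length $n$, rate $R$ and list size $L$ assigns a strategy to each of $M=\lceil e^{nR}\rceil$ equiprobable messages, and a list of at most $L$ messages to each $b^n$. An error occurs if the message sent is not listed. Ordinary decoding is $L=1$. The reliability function is the limit of $-\frac1n\log P_e$ for the best codes, when it exists.

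The initial state may be *known* (fixed and given to both terminals), *most favourable* (selected by the code designer), or *unknown* ($P_e$ is then the maximum over initial states).

For a nonnegative kernel $W$, an input law $P$, and output laws $p,Q$, define

$$G_\rho(P,W)\triangleq\sum_b\Big(\sum_uP(u)W(b|u)^\gamma\Big)^{1+\rho},$$

$$\Phi_\rho(p,Q)\triangleq-(1+\rho)\log\sum_bp(b)^\gamma Q(b)^{1-\gamma}=\min_V\{D(V\|p)+\rho D(V\|Q)\}.\tag{II.1}$$

By the second form, $\Phi_\rho$ is nondecreasing and $\Phi_\rho/\rho$ is nonincreasing in $\rho$. We use two classical facts about a finite channel $W$. For every $P$ and $0<\rho\le L$ there is a code with

$$P_e\le M^\rho G_\rho(P,W)\tag{II.2}$$

[1, Thm. 5.6.1 and Prob. 5.20]. Moreover [1, Thm. 5.6.5], [19],

$$-\log\min_PG_\rho(P,W)=\min_Q\max_u\Phi_\rho(W(\cdot|u),Q).\tag{II.3}$$

We apply these with strategies of length $n$ as inputs, and set

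$$F_n(\rho)\triangleq-\log\min_s\min_PG_\rho(P,W_s).$$

**Lemma 1.** The limit $E_0(\rho)\triangleq\lim_nF_n(\rho)/n$ exists, and for every $n$

$$nE_0(\rho)\le F_n(\rho)+\rho\log|\mathcal S|.\tag{II.4}$$

*Proof.* Let $Q_s$ and $Q'_s$ attain (II.3) for $W_s$ at lengths $n$ and $k$. For length $n+k$ and initial state $s$, append $S_n$ to the output and use the law $Q_s(b^n)Q'_{s'}(b_{n+1}^{n+k})/|\mathcal S|$. In (II.1), sum first over the last $k$ outputs, and then use

$$\sum_{s'}\widetilde W_s(b^n,s'|u)^\gamma\ge W_s(b^n|u)^\gamma.\tag{II.5}$$

This gives $\Phi_\rho\le F_n+F_k+\rho\log|\mathcal S|$ for every strategy. Removing $S_n$ from the output cannot increase $\Phi_\rho$. Hence $F_n+\rho\log|\mathcal S|$ is subadditive, and Fekete's lemma applies. ∎

The function $E_0$ inherits both monotonicity properties of $\Phi_\rho$, and $0\le E_0(\rho)\le\rho\log|\mathcal B|$. With $E_0(0)=0$, define

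$$E_{sp}(R)\triangleq\sup_{\rho\ge0}\{E_0(\rho)-\rho R\},\qquad R_\infty\triangleq\lim_{\rho\to\infty}E_0(\rho)/\rho.\tag{II.6}$$

The function $E_{sp}$ is infinite below $R_\infty$. Above $R_\infty$ it is finite and convex, hence continuous. For $r>0$, the *critical rate* $R_c(r)$ is the least rate above which the supremum in (II.6) may be restricted to $\rho\le r$. Since $E_0(\rho)/\rho$ is nonincreasing,

$$R_\infty\le R_c(r)\le E_0(r)/r.\tag{II.7}$$

### A. Unit Memory Channel

A UMC is an FSC with $s_i=b_i$, described by $P(b_i|a_i,b_{i-1})$. We call it *irreducible* if the matrix $P(b'|f(b),b)$ is irreducible for every map $f:\mathcal B\to\mathcal A$. This holds when all transition probabilities are positive. In that case $C^{fb}$ is the maximum of the stationary value of $I(A_i;B_i|B_{i-1})$ over input laws $\pi(a_i|b_{i-1})$ [13].

### B. The Binary State Symmetric Channel

In the $BSSC(\alpha,\beta)$ of [15], the output equals the input with probability $\alpha$ if $a_i=b_{i-1}$, and with probability $\beta$ otherwise. Put $x_i\triangleq a_i\oplus b_{i-1}$ and $y_i\triangleq b_i\oplus b_{i-1}$. Then

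$$P(b_i|a_i,b_{i-1})=\Gamma(y_i|x_i),\qquad\Gamma(0|0)=\alpha,\quad\Gamma(1|1)=\beta.$$

With feedback the encoder can choose $x_i$, and so faces the DMC $\Gamma$. Without feedback it does not know $x_i$.

The channel is memoryless if $\alpha=\beta$, and has zero capacity if $\alpha+\beta=1$. Complementing the input replaces $(\alpha,\beta)$ by $(1-\beta,1-\alpha)$, so we assume $\alpha+\beta>1$. The initial output $b_0$ is known. By symmetry, each of its two values is most favourable.

## III. Reliability Function of Finite State Channels with & without Feedback

In this section we prove the converse, and then remove the dependence on the initial state for indecomposable channels.

### A. The Sphere Packing Bound

The first step finds one output law that serves every state and every strategy on a long block.

**Lemma 2.** Let $R>R_\infty$ and $\delta>0$. For all large $k$ there are laws $Q$ and $V_{s,u}$ on $\mathcal B^k\times\mathcal S$ such that, for every state $s$ and strategy $u$ of length $k$,

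$$D(V_{s,u}\|Q)\le k(R+2\delta),\qquad D(V_{s,u}\|\widetilde W_s(\cdot|u))\le k(E_{sp}(R)+\delta).\tag{III.1}$$

*Proof.* Write $E=E_{sp}(R)$. Choose $\eta>0$ with $\eta(R+\delta)\le\delta$, and an integer $J\ge1$ with $J\eta\ge E/\delta$. Let $\rho_j=j\eta$ for $j=1,\dots,J$. Let $Q_{j,s}$ attain (II.3) for $\rho_j$ and $W_s$ at length $k$, and put

$$Q(b^k,s')=\frac1{J|\mathcal S|^2}\sum_{j,s}Q_{j,s}(b^k).$$

Fix $s,u$, and let $\psi(\rho)=\Phi_\rho(\widetilde W_s(\cdot|u),Q)$. By (II.5), for all $j$ and all large $k$,

$$\psi(\rho_j)\le F_k(\rho_j)+\rho_j\log(J|\mathcal S|^2)\le k\big(E+\rho_j(R+\delta)\big).$$

For $\rho\le\rho_J$, bound $\psi(\rho)$ by its value at the next grid point. For $\rho>\rho_J$, use $\psi(\rho)\le\rho\psi(\rho_J)/\rho_J$. In both cases $\psi(\rho)\le k(E+\delta+\rho(R+2\delta))$. Thus, by (II.1),

$$\sup_{\rho>0}\min_V\Big\{D(V\|\widetilde W_s(\cdot|u))+\rho\big[D(V\|Q)-k(R+2\delta)\big]\Big\}\le k(E+\delta).$$

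Here $V$ ranges over the laws on the common support of $Q$ and $\widetilde W_s(\cdot|u)$, which is nonempty because $\psi$ is finite. This set of laws is compact and convex. The expression is continuous and convex in $V$, and affine in $\rho$. By the minimax theorem, a single $V$ satisfies the bound for every $\rho$. Letting $\rho\to\infty$ and $\rho\to0$ gives (III.1). ∎

**Theorem 1** (Sphere packing bound with & without feedback). Consider any FSC and any fixed list size $L$.

**(a)** For $R>R_\infty$, every sequence of codes and initial states satisfies
$$\limsup_n-\tfrac1n\log P_e\le E_{sp}(R).$$

**(b)** For $R>R_c(L)$, the reliability function from the most favourable initial state is $E_{sp}(R)$.

*Proof.* (a) Take $R'\in(R_\infty,R)$ and $\delta>0$ with $R'+4\delta\le R$. Fix $k,Q,V_{s,u}$ from Lemma 2 at rate $R'$. Extend the code by arbitrary inputs to length $Nk$, where $N=\lceil n/k\rceil$.

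For message $m$, let $P_m$ be the joint law of the outputs and the states $S_k,S_{2k},\dots,S_{Nk}$. Given the earlier blocks, each block has law $\widetilde W_s(\cdot|u)$, with $s$ and $u$ determined by $m$ and those blocks. Define $V_m$ by replacing each of these conditional laws with $V_{s,u}$.

Under $V_m$, each of $\log(V_m/Q^N)$ and $\log(V_m/P_m)$ is a sum of $N$ uniformly bounded terms. Their conditional means given the past are bounded by (III.1). Apply Chebyshev's inequality to the martingale parts. For large $N$, uniformly in the code and in $m$, the set

$$T_m=\big\{V_m\le e^{Nk(R'+3\delta)}Q^N,\ \ V_m\le e^{Nk(E_{sp}(R')+2\delta)}P_m\big\}$$

has $V_m(T_m)\ge3/4$.

Let $D_m$ be the event that $m$ is listed. Since $\sum_mQ^N(D_m)\le L$, for large $n$

$$\frac1M\sum_mV_m(T_m\cap D_m)\le\frac LMe^{Nk(R'+3\delta)}\le\frac14.$$

Therefore

$$P_e\ge\frac1M\sum_mP_m(T_m\setminus D_m)\ge\tfrac12e^{-Nk(E_{sp}(R')+2\delta)}.$$

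Let $n\to\infty$, then $\delta\to0$, and then $R'\uparrow R$.

(b) Apply (II.2) with the state and input law attaining $F_n(\rho)$. This achieves the exponent $E_0(\rho)-\rho R$ for every $\rho\le L$, which meets (a) when $R>R_c(L)$. ∎

By (II.7), part (b) covers any given $R>R_\infty$ once $L$ is large enough.

### B. Indecomposable Channels without Feedback

Gallager's exponent [1, Sec. 5.9] is

$$E_r(R)=\max_{0\le\rho\le1}\Big\{\lim_n\tfrac1n\max_P\min_s\big[-\log G_\rho(P,W_s)\big]-\rho R\Big\}.$$

**Theorem 2** (Tightness of Gallager's exponent). Consider an indecomposable FSC of capacity $C$, without feedback and with $L=1$.

**(a)** There is $r\in(0,1]$ such that, for $R>R_c(r)$, the reliability function is $E_r(R)=E_{sp}(R)$. This holds for every known initial state and for an unknown initial state. One may take $r=1$ if, for some $T$, the set of states that can occur after any given $T$ inputs does not depend on the initial state.

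**(b)** If $R_\infty<C$, then $R_c(r)<C$ for every $r>0$.

*Proof.* (a) Let $P_T(t|s,a^T)$ be the law of $S_T$. There are $T$, $\Theta\ge1$ and $\epsilon<1$ such that, for all $s,s',a^T$,

$$\sum_t\big[P_T(t|s',a^T)-\Theta P_T(t|s,a^T)\big]^+\le\epsilon.\tag{III.2}$$

Indecomposability gives this with $\Theta=1$ and $\epsilon=1/2$. The additional hypothesis gives it with $\epsilon=0$ and $\Theta$ large. Choose $r\le1$ with $\epsilon|\mathcal B|^{rT}<1$.

Fix $\rho\le r$ and an input law $P$, and write $G=G_\rho(P,\cdot)$. This functional has three properties.

1. It is monotone and homogeneous of degree one.
2. $G^\gamma$ is subadditive, by $(v+w)^\gamma\le v^\gamma+w^\gamma$ and Minkowski's inequality.
3. If $W^\circ$ is obtained by summing $W$ over an output coordinate with $K$ values, then $G(W)\le G(W^\circ)\le K^\rho G(W)$. The left side is the reverse Minkowski inequality. The right side follows from 2) and Hölder's inequality.

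Fix $s,s'$ and $a^n$, and let $\sigma_j$ be the law of $S_{jT}$ from $s$. Run the channel from $s'$ and place a mark as follows. If no mark was placed earlier, mark time $jT$ with probability

$$\min\Big\{1,\ \frac{\Theta\,\sigma_j(S_{jT})}{P_T\big(S_{jT}\,\big|\,S_{(j-1)T},a_{(j-1)T+1}^{jT}\big)}\Big\}.$$

By (III.2) and convexity, each trial fails with conditional probability at most $\epsilon$. Hence the probability of a mark at time $jT$ with $S_{jT}=t$ is at most $\Theta\epsilon^{j-1}\sigma_j(t)$.

For $j\le N=\lfloor n/T\rfloor$, let $W^{(j)}(b^n|a^n)$ be the probability of the outputs $b^n$ together with a mark at $jT$. Let $W^{(N+1)}$ correspond to no mark. Then $W_{s'}=\sum_jW^{(j)}$. After the first $\min(jT,n)$ outputs are summed out, $W^{(j)}$ is at most $\Theta\epsilon^{j-1}$ times the corresponding marginal of $W_s$. Properties 1)–3) give

$$G(W_{s'})^\gamma\le G(W_s)^\gamma\sum_{j\ge1}\big(\Theta\epsilon^{j-1}|\mathcal B|^{\rho jT}\big)^\gamma.$$

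The series converges, and it does not depend on $n$ or $P$. So the limit in the definition of $E_r$ equals $E_0(\rho)$ for $\rho\le r$. For other $\rho$ it is at most $E_0(\rho)$. Thus $E_r=E_{sp}$ above $R_c(r)$.

By 1) and 2), the averaged channel $|\mathcal S|^{-1}\sum_{s'}W_{s'}$ also has $G$ at most a constant times $\min_sG(W_s)$. Apply (II.2) to this channel. The error probability from any one initial state is at most $|\mathcal S|$ times the average. Together with Theorem 1(a), this proves (a).

(b) Let $C_n=\max_{s,P}I(A^n;B^n|S_0=s)$, with $C_0=0$. We first show that

$$C_n\le nC+c_0\tag{III.3}$$

for a constant $c_0$. By [1, Thms. 4.6.1 and 4.6.4], $\max_P\min_sI(A^n;B^n|S_0=s)\le nC+\log|\mathcal S|$. By (III.2) with $\Theta=1$ and $\epsilon=1/2$, two copies of the channel with the same inputs can be coupled to agree after a time of mean at most $2T$. Either output sequence is then determined by the other and by a prefix of bounded entropy. Changing the initial state therefore changes the mutual information by a bounded amount, which gives (III.3).

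Next we damage one block at a random position. This loses information but is hard to detect. By Lemma 2, there is $R'<C$ such that for all large $k$ there are laws $V_{s,u}\ll\widetilde W_s(\cdot|u)$ with $D(V_{s,u}\|Q)\le kR'$. Let $n=Nk$ and fix the initial state $s$. Let $V^{(j)}$ be the channel that uses these laws in block $j$ and the true laws elsewhere, and let $\bar V=N^{-1}\sum_jV^{(j)}$.

With the boundary states included in the output, the likelihood ratio of $\bar V$ to the true channel is $N^{-1}\sum_jZ_j$, where $Z_j$ is the ratio for block $j$. For fixed $k$ the $Z_j$ are bounded. Each has conditional mean one given the earlier blocks, so they are uncorrelated. Relative entropy is at most the variance of the likelihood ratio. Hence for large $N$ and every $a^n$,

$$D\big(\bar V(\cdot|a^n)\,\|\,W_s(\cdot|a^n)\big)\le1.$$

Under $V^{(j)}$, apply the chain rule to the outputs before block $j$, to block $j$ with its final state, and to the remaining outputs. For every input law this gives

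$$I(A^n;B^n)\le C_{(j-1)k}+kR'+C_{(N-j)k}\le nC-k(C-R')+2c_0.$$

By convexity, the same bound holds for the mutual information $I(P,\bar V)$.

The inequalities of Hölder and Jensen give $-\log G_\rho(P,W_s)\le\sum_uP(u)\Phi_\rho(W_s(\cdot|u),Q')$ for every $Q'$. Take for $Q'$ the output law of $\bar V$. By (II.1), the right side is at most $1+\rho I(P,\bar V)$. Now (II.4) yields

$$nE_0(\rho)\le\rho nC+1+\rho\big(2c_0+\log|\mathcal S|-k(C-R')\big).$$

For large $k$ this is less than $\rho nC$. So $E_0(\rho)<\rho C$ for every $\rho>0$, and (II.7) completes the proof. ∎

**Remark 1.** Suppose some output letter has positive probability for every input and state. Taking $V=Q$ concentrated on its repetitions in (II.1) shows that $E_0$ is bounded, so $R_\infty=0$. Part (b) then applies whenever $C>0$. The case $r=1$ includes channels with finite intersymbol interference, and channels whose state is an irreducible aperiodic Markov chain independent of the input.

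## IV. Explicit Expressions of the Reliability Function with Feedback

In this section we evaluate $E_0^{fb}$ for the UMC and the BSSC.

### A. Unit Memory Channel

For an input law $\pi(a|b)$, let $\lambda_\rho(\pi)$ be the Perron eigenvalue of the matrix

$$M_\pi(b,b')\triangleq\Big(\sum_a\pi(a|b)P(b'|a,b)^\gamma\Big)^{1+\rho}.$$

**Theorem 3** (Reliability function of the UMC with feedback). For an irreducible UMC,

$$E_0^{fb}(\rho)=-\log\min_\pi\lambda_\rho(\pi).$$

For every known initial output and every $R>R_c^{fb}(L)$, the reliability function with feedback is $E_{sp}^{fb}(R)$. If all transition probabilities are positive and $C^{fb}>0$, then $R_c^{fb}(1)<C^{fb}$.

*Proof.* Every $M_\pi$ is irreducible. Let $\pi^*$ attain the minimum $\lambda$, and let $v>0$ satisfy $M_{\pi^*}v=\lambda v$. As in risk sensitive policy improvement [20], $\pi^*(\cdot|b)$ minimizes $(M_\pi v)(b)$ for each $b$. Otherwise, changing one row would give $M_\pi v\le\lambda v$ with a strict inequality, and so a smaller Perron eigenvalue.

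Put $q(b'|b)=\sum_a\pi^*(a|b)P(b'|a,b)^\gamma$. Differentiating $(M_\pi v)(b)$ towards the point mass at $a$ gives

$$\sum_{b'}P(b'|a,b)^\gamma q(b'|b)^\rho v(b')\ge\lambda v(b)\qquad\text{for all }a,b.\tag{IV.1}$$

For a law $P$ on strategies, let $\phi(b^n)=\sum_uP(u)W_{b_0}(b^n|u)^\gamma$, and let $q(b^n)=\prod_iq(b_i|b_{i-1})$. Iterating (IV.1) along each strategy and averaging gives

$$\sum_{b^n}\phi(b^n)q(b^n)^\rho v(b_n)\ge\lambda^nv(b_0)=\sum_{b^n}q(b^n)^{1+\rho}v(b_n).$$

By Hölder's inequality, $\sum\phi(b^n)^{1+\rho}v(b_n)\ge\lambda^nv(b_0)$. Equality holds when the values $u_i(b^{i-1})$ are drawn independently from $\pi^*(\cdot|b_{i-1})$, since then $\phi=q$.

Thus $\min_PG_\rho(P,W_{b_0})$ is within a constant factor of $\lambda^n$ for every $b_0$. The first two claims follow from (II.2) and Theorem 1(a).

For the last claim, let $(B,A,B')$ be one stationary transition under $\pi^*$, and let $p(b'|b)$ be the output transition matrix. The eigenvalue equation and Jensen's inequality give $\log\lambda\ge\mathbf E\log\{M_{\pi^*}(B,B')/p(B'|B)\}$. Also

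$$\frac{M_{\pi^*}(B,B')}{p(B'|B)}=\Big(\mathbf E\Big[\Big(\frac{P(B'|A,B)}{p(B'|B)}\Big)^{\gamma-1}\,\Big|\,B,B'\Big]\Big)^{1+\rho}.$$

A second use of Jensen's inequality gives $-\log\lambda\le\rho I(A;B'|B)\le\rho C^{fb}$. By positivity, the first of these inequalities is strict unless $P(b'|a,b)=p(b'|b)$ on the support of $\pi^*$, in which case $\lambda=1$. Either way $E_0^{fb}(1)<C^{fb}$, and (II.7) applies. ∎

### B. The Binary State Symmetric Channel

For $y\in\{0,1\}$, let $h_y>l_y$ be the two values of $\Gamma(y|\cdot)^\gamma$:

$$h_0=\alpha^\gamma,\quad l_0=(1-\beta)^\gamma,\quad h_1=\beta^\gamma,\quad l_1=(1-\alpha)^\gamma.$$

Define their Stolarsky means [21]

$$m_y\triangleq\Big(\frac1{h_y-l_y}\int_{l_y}^{h_y}t^\rho\,dt\Big)^{1/\rho}.\tag{IV.2}$$

The next formula is the Gallager function of the DMC $\Gamma$. We derive it through an identity that is needed in Section V.

**Theorem 4** (BSSC with feedback). For all $\rho>0$ and all $n$, $F_n^{fb}(\rho)=nE_0^{fb}(\rho)$, where

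$$E_0^{fb}(\rho)=\rho\log\sum_{y=0}^1(h_y-l_y)^{1+1/\rho}-(1+\rho)\log(h_0h_1-l_0l_1).\tag{IV.3}$$

*Proof.* For both values of $y$,

$$(h_y-l_y)m_y^\rho=(\alpha+\beta-1)/(1+\rho).\tag{IV.4}$$

Hence $c=\sum_y\Gamma(y|x)^\gamma m_y^\rho$ does not depend on $x$, and $\widehat\Gamma(y|x)=\Gamma(y|x)^\gamma m_y^\rho/c$ defines another BSSC. Put $Z=m_0^{1+\rho}+m_1^{1+\rho}$ and $Q(y)=m_y^{1+\rho}/Z$.

For a law $P$ on strategies, let $\widehat P$ be the law of $Y^n$ when the new BSSC is driven by $P$. Then

$$\sum_uP(u)W_{b_0}(b^n|u)^\gamma=c^n\,\widehat P(y^n)\prod_im_{y_i}^{-\rho}.\tag{IV.5}$$

With $\Lambda=c^{1+\rho}/Z^\rho$, this identity and Jensen's inequality give

$$G_\rho(P,W_{b_0})=\Lambda^n\sum_{y^n}\widehat P(y^n)^{1+\rho}Q^n(y^n)^{-\rho}\ge\Lambda^ne^{\rho D(\widehat P\|Q^n)}.\tag{IV.6}$$

So $G_\rho\ge\Lambda^n$, with equality exactly when $\widehat P=Q^n$. This happens exactly when (IV.5) is proportional to $\prod_im_{y_i}$.

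With feedback, draw $x_i$ independently at every node of the strategy, with probabilities proportional to $h_1m_0-l_0m_1$ and $h_0m_1-l_1m_0$. Both numbers are positive because $l_y<m_y<h_y$. This choice makes (IV.5) proportional to $\prod_im_{y_i}$. Finally, (IV.4) turns $-\log\Lambda$ into (IV.3). ∎

## V. Explicit Expression of the Reliability Function of the BSSC without Feedback

In this section we decide when equality in (IV.6) can be reached without feedback. This requires a nonnegative solution of the linear system

$$\sum_{a^n}p_{b_0}(a^n)W_{b_0}(b^n|a^n)^\gamma=\prod_{i=1}^nm_{y_i},\qquad b^n\in\{0,1\}^n.\tag{V.1}$$

The answer involves the normalized geometric and arithmetic means

$$g_y\triangleq\frac{\sqrt{h_yl_y}}{m_y},\qquad\mu_y\triangleq\frac{h_y+l_y}{2m_y}.$$

**Lemma 3.** The system (V.1) has a unique solution. It is nonnegative for all $n$ and $b_0$ if and only if

$$g_0\le\mu_1\quad\text{and}\quad g_1\le\mu_0.\tag{V.2}$$

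*Proof.* The one step matrix has determinant $\Delta=h_0h_1-l_0l_1>0$. By induction on $n$, the system is nonsingular. Its solution is determined by $p_b(\emptyset)=1$ and

$$\sum_ap_b(aw)\,\Gamma(b'\oplus b\,|\,a\oplus b)^\gamma=m_{b'\oplus b}\,p_{b'}(w)$$

for all words $w$. Let $p(w)=(p_0(w),p_1(w))^{\mathsf T}$, and let $\mathsf J$ exchange the two coordinates. Solving gives $p(0w)=\mathsf Np(w)$ and $p(1w)=\mathsf{JNJ}\,p(w)$, where

$$\mathsf N=\frac1\Delta\begin{bmatrix}h_1m_0&-l_0m_1\\h_0m_1&-l_1m_0\end{bmatrix}.$$

Put $d_y=(h_y-l_y)/(2m_y)>0$, and

$$\omega=\frac{\mu_0+\mu_1}{d_0+d_1}\ge1,\qquad\theta=\frac{d_1-d_0}{d_0+d_1}\in(-1,1),\qquad\nu=\frac{\mu_1^2-\mu_0^2}{(d_0+d_1)^2}.$$

Use coordinates $(t,\zeta)$ given by $p=(t+\zeta/\omega,\ t-\zeta/\omega)$. Then $p(\emptyset)$ is $(1,0)$, and $\mathsf J$ changes the sign of $\zeta$. The matrix $\mathsf N$ becomes a positive multiple of

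$$\begin{bmatrix}1&1\\\nu&\theta\end{bmatrix}.$$

Since $g_y^2=\mu_y^2-d_y^2$, condition (V.2) reads

$$-(1-\theta)^2/4\le\nu\le(1+\theta)^2/4.\tag{V.3}$$

*Sufficiency.* For $\xi\in[0,1]$, the cone $\{t\ge0,\ |\zeta|\le\xi t\}$ consists of nonnegative vectors $p$. It contains $p(\emptyset)$ and is invariant under $\mathsf J$. It is invariant under $\mathsf N$ if, for both signs,

$$|\nu\pm\theta\xi|\le\xi(1\pm\xi).\tag{V.4}$$

Conditions (V.3) and (V.4) are unchanged by $(\nu,\theta)\mapsto(-\nu,-\theta)$, so let $\nu\ge0$. If $\nu=0$, take $\xi=0$. Otherwise, (V.3) and the intermediate value theorem give $\xi\in(0,(1+\theta)/2]$ with $\nu=\xi(1-|\xi-\theta|)$. Then (V.4) becomes

$$-(1\pm\xi)\le1-|\xi-\theta|\pm\theta\le1\pm\xi.$$

The upper bounds hold because $|\xi-\theta|\ge\pm(\theta-\xi)$. The lower bound with the plus sign holds because $\nu>0$ and $\theta>-1$. With the minus sign it states that $\max(\xi,\theta)\le1$, which is true.

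*Necessity.* If the left inequality in (V.3) fails, $\mathsf N$ has nonreal eigenvalues. If the right one fails, $\mathsf{JN}$ has nonreal eigenvalues. Under such a matrix, the orbit of a nonzero vector leaves the nonnegative quadrant. Now $\mathsf N^np(\emptyset)=p(0^n)$. Up to an exchange of coordinates, $(\mathsf{JN})^np(\emptyset)$ is $p(w)$ for an alternating word $w$. So some $p_b(w)$ is negative. ∎

**Theorem 5** (Reliability function of the BSSC without feedback). Let $\alpha+\beta>1$, and let $b_0$ be known.

**(a)** If (V.2) holds at $\rho$, then $F_n^{nfb}(\rho)=nE_0^{fb}(\rho)$ for every $n$. Otherwise $E_0^{nfb}(\rho)<E_0^{fb}(\rho)$.

**(b)** Condition (V.2) holds for every $\rho\in(0,1]$.

**(c)** Let $L=1$, and let $R$ exceed $R_c^{fb}(1)$, the critical rate of the DMC $\Gamma$. Then the reliability functions with and without feedback both equal

$$\max_{0\le\rho\le1}\{E_0^{fb}(\rho)-\rho R\},$$

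with $E_0^{fb}$ given by (IV.3).

*Proof.* (a) If (V.2) holds, normalize the solution of (V.1) to a probability law. It gives $\widehat P=Q^n$, and so $G_\rho=\Lambda^n$ in (IV.6).

If (V.2) fails, the solution has a negative entry at some length $k$. By symmetry this is so for both initial outputs. By uniqueness, no input law of length $k$ gives $\widehat P=Q^k$. By compactness, $D(\widehat P\|Q^k)\ge\delta$ for some $\delta>0$ and all such laws.

Now take any input law of length $n$. Given $b^{jk}$, the next $k$ outputs of $\widehat\Gamma$ are produced from initial output $b_{jk}$ by some input law without feedback. The chain rule gives $D(\widehat P\|Q^n)\ge\lfloor n/k\rfloor\delta$. By (IV.6), $E_0^{nfb}(\rho)\le E_0^{fb}(\rho)-\rho\delta/k$.

(b) By (IV.2), $m_y$ is the power mean of order $\rho$ of the uniform law on $[l_y,h_y]$. The mean of order $1$ is $(h_y+l_y)/2$, and the mean of order $-2$ is $\sqrt{h_yl_y}$. Power means increase with their order. Hence $g_y\le1\le\mu_y$ for both $y$, which implies (V.2).

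(c) By (a), (b) and (II.2), the stated exponent is achievable without feedback. By Theorems 1(a) and 4, it cannot be exceeded with feedback. ∎

**Remark 2.** The range in (b) is exactly the range used by ordinary decoding, and it cannot be enlarged. Fix $\rho>1$, take $\alpha=1$, and let $\beta\to0$. Then $g_0\to1$, while $\mu_1=(1+\rho)^{1/\rho}/2<1$. So (V.2) fails for small $\beta$.

Values $\rho>1$ govern list decoding at lower rates, where the memory becomes visible. Put

$$z(\kappa)\triangleq\sum_y\Gamma(y|0)^\kappa\,\Gamma(y|1)^{1-\kappa}.$$

**Theorem 6** (List decoding at low rates). Let $0<\alpha,\beta<1$ and $\alpha+\beta>1$. For each $R>0$ and all large $L$, the reliability functions without and with feedback are $E_{sp}^{nfb}(R)$ and $E_{sp}^{fb}(R)$. Moreover

$$\lim_{R\downarrow0}E_{sp}^{nfb}(R)=-\log z(\tfrac12),\qquad\lim_{R\downarrow0}E_{sp}^{fb}(R)=-\log\min_{0\le\kappa\le1}z(\kappa).$$

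The second limit is strictly larger if and only if $\alpha\ne\beta$.

*Proof.* Each limit equals $\sup_\rho E_0(\rho)$. By Theorem 4 with $n=1$,

$$E_0^{fb}(\rho)=\max_\kappa\Big\{-\log\sum_y\big(\kappa\Gamma(y|0)^\gamma+(1-\kappa)\Gamma(y|1)^\gamma\big)^{1/\gamma}\Big\}.$$

As $\rho\to\infty$, the term in braces increases to $-\log z(\kappa)$. This gives the feedback limit.

Without feedback, independent uniform inputs attain the term with $\kappa=1/2$. So $\sup_\rho E_0^{nfb}(\rho)\ge-\log z(\frac12)$.

For the reverse inequality, let $V$ be the law under which the $Y_i$ are independent with $v(y)=\sqrt{\Gamma(y|0)\Gamma(y|1)}/z(\frac12)$. Under $V$, the law of $B_i$ tends geometrically to the uniform law. By (II.1), uniformly in $a^n$,

$$\begin{aligned}\Phi_\rho(W_{b_0}(\cdot|a^n),V)&\le D(V\|W_{b_0}(\cdot|a^n))\\&=\frac n2\sum_xD(v\|\Gamma(\cdot|x))+O(1)=-n\log z(\tfrac12)+O(1).\end{aligned}$$

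Now (II.3) gives $E_0^{nfb}(\rho)\le-\log z(\frac12)$.

Both functions $E_0$ are therefore bounded, so $R_\infty=0$. The first claim follows from Theorem 1(b) and (II.7).

Finally, $z$ is convex, so the limits agree exactly when $z'(\frac12)=0$. With $\tau_0=\frac12\log\frac\alpha{1-\beta}$ and $\tau_1=\frac12\log\frac\beta{1-\alpha}$,

$$z'(\tfrac12)=(\alpha+\beta-1)\Big(\frac{\tau_0}{\sinh\tau_0}-\frac{\tau_1}{\sinh\tau_1}\Big).$$

This vanishes exactly when $\tau_0=\tau_1$, that is, when $\alpha=\beta$. ∎

**Remark 3.** With large lists, the DMC $\Gamma$ attains $E_{sp}^{fb}$ without feedback. Hence, under the hypotheses of Theorem 6 and for $\alpha\ne\beta$, no encoder and decoder can exactly convert $n+o(n)$ uses of the BSSC without feedback into $n$ uses of $\Gamma$. This excludes the exact form of the reduction raised in [17].

## VI. Conclusions

The sphere packing bound holds for all finite state channels, with and without feedback. It shows that Gallager's exponent is exact near capacity for indecomposable channels with $R_\infty<C$. Above the critical rate, it gives a single letter reliability function for irreducible UMCs with feedback. For the BSSC, the equality of the capacities with and without feedback extends to the reliability function at every rate above the critical rate, but in general not to list decoding at low rates.

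## References

[1] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[2] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Inform. Control*, vol. 10, 1967.

[3] E. A. Haroutunian, "Lower bound for error probability in channels with feedback," *Probl. Peredachi Inf.*, vol. 13, 1977.

[4] U. Augustin, *Noisy Channels*. Habilitation thesis, Universität Erlangen-Nürnberg, 1978.

[5] B. Nakiboğlu, "The sphere packing bound for DSPCs with feedback à la Augustin," *IEEE Trans. Commun.*, vol. 67, 2019.

[6] "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071, 2026.

[7] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] H. H. Permuter, T. Weissman and A. J. Goldsmith, "Finite state channels with time-invariant deterministic feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

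[9] V. K. Egarmin, "Lower and upper bounds on decoding error probability for discrete channels," *Probl. Peredachi Inf.*, vol. 5, 1969.

[10] Y. Zhong, F. Alajaji and L. L. Campbell, "Joint source–channel coding error exponent for discrete communication systems with Markovian memory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[11] E. Arıkan, "On the reliability exponent of the exponential timing channel," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] G. Como, S. Yüksel and S. Tatikonda, "The error exponent of variable-length codes over Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] J. Chen and T. Berger, "The capacity of finite-state Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] H. H. Permuter, H. Asnani and T. Weissman, "Capacity of a POST channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

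[15] C. K. Kourtellaris and C. D. Charalambous, "Capacity of binary state symmetric channel with and without feedback and transmission cost," arXiv:1402.0017, 2014.

[16] C. K. Kourtellaris, C. D. Charalambous and I. Tzortzis, "Single letter expression of capacity for a class of channels with memory," arXiv:1701.01007, 2017.

[17] X. Zhang, J. Chen and G. Wang, "Feedback does not increase the capacity of approximately memoryless surjective POST channels," arXiv:2603.08886, 2026.

[18] H. Palaiyanur and A. Sahai, "An upper bound for the block coding error exponent with delayed feedback," in *Proc. IEEE ISIT*, 2010.

[19] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[20] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Sci.*, vol. 18, 1972.

[21] K. B. Stolarsky, "Generalizations of the logarithmic mean," *Math. Mag.*, vol. 48, 1975.
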